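# On the Sharp Generalization Tail for Machine Learning with Operational Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the generalization bound of Tulabandhula and Rudin for Machine Learning with Operational Costs (MLOC). For logistic loss and any compact set of linear models, we determine the worst-case *probability* of a uniform deviation up to an absolute constant factor. This holds in every dimension, at every sample size, and for all deviations up to half the range of the loss. The answer has the order of a single binomial tail, with no covering number or Rademacher term. For moderate one-sided deviations we also find the exact asymptotic constant. A budget on operational cost that leaves the largest model norm unchanged either halves this constant or has no effect on it.

## 1 Introduction

A practitioner who knows roughly what a decision should cost can discard the predictive models that imply a higher cost. Tulabandhula and Rudin (2014) studied whether this helps generalization in the *Machine Learning and Traveling Repairman Problem* (ML&TRP). They consider $m$ examples in $\mathbb R^d$ of norm at most $X_b$, and coefficient vectors of norm at most $B_b$. Their main theorem bounds the probability that the empirical and true logistic risks of some affordable model differ by more than $\epsilon$ by
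$$4\alpha\left(\frac{32B_bX_b}{\epsilon}+1\right)^d\exp\left(-\frac{m\epsilon^2}{128(B_bX_b+\ln2)^2}\right).\tag{1}$$
The budget enters through a volume ratio $\alpha\in[1/2,1]$.

In this work we find the true order of this probability. Write $u=\epsilon\sqrt m/(B_bX_b)$. One consequence of our result is that (1) can be replaced by
$$\frac{C}{1+u}\,e^{-2u^2},\tag{2}$$
where $C$ is an absolute constant. The full result has a slightly better exponent, accounts for the budget, and comes with a matching lower bound.

Tulabandhula and Rudin (2013, 2015) bound covering numbers and Rademacher complexities under further types of constraints. Rademacher complexity combined with McDiarmid's inequality (Bartlett and Mendelson, 2002; Kakade et al., 2008) removes the dimension from (1). With the exact range of the loss, it gives
$$2e^{-2(u-2)^2},\qquad u\ge2.\tag{3}$$
Rio (2013) refines the exponent in McDiarmid's inequality, and Bousquet (2002) gives a variance-sensitive inequality. These tools measure deviations from the expected supremum, and the resulting shift of $u$ costs a factor exponential in $u$. For instance, (3) exceeds (2) by a factor of order $ue^{8u}$. Talagrand (1994) has no shift, but pays a power of $u$ that grows with the dimension. Nakakita (2024) gives a dimension-free logistic bound under an additional concentration assumption on the features.

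Our result is closer in form to the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and to inequalities for Hilbert space sums (Pinelis, 1994), which correspond to a linear loss. For a single function, $1/(1+u)$ is the "missing factor" of Talagrand (1995). We know of no earlier dimension-free bound of the form (2) for logistic or hinge loss.

The proof draws on several earlier ideas. Sorting functions by how nearly extremal they are follows Talagrand (1994). Vitale (1996) bounded Gaussian suprema by the Wills functional. Mourtada (2023) identified that functional with a Shtarkov (1987) integral and proved a comparison theorem for it. Our Lemma 1 is a Bernoulli counterpart, which combines the coordinatewise contraction argument of Ledoux and Talagrand (1991) with randomization in the sense of Blackwell (1953).

Section 2 reviews the setting. Section 3 states and proves the bound. Sections 4 and 5 give open questions and conclusions.

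## 2 Review of MLOC and the ML&TRP

The examples $\{(x_i,y_i)\}_{i=1}^m$ are drawn independently from a distribution $\mu$ on $\{x\in\mathbb R^d:\|x\|\le X_b\}\times\{-1,1\}$. All vector norms are Euclidean. The model $f_\lambda(x)=\lambda\cdot x$ has loss $\ln(1+e^{-yf_\lambda(x)})$. Its sample mean is $R^{\rm emp}(f_\lambda)$ and its expectation is $R^{\rm true}(f_\lambda)$.

In the ML&TRP a crew visits $M$ nodes with fixed features $\tilde x_1,\dots,\tilde x_M$. Route $\pi$ reaches node $i$ at time $L_\pi(i)$, and we put $d_i=\min_\pi L_\pi(i)$. The cost implied by a model is
$$\mathrm{OpCost}(\lambda)=\min_\pi\sum_{i=1}^M L_\pi(i)\,\bar p(\lambda\cdot\tilde x_i),$$
where $\bar p(t)=1/(1+e^{-t})$ for Cost 1 and $\bar p(t)=\ln(1+e^t)$ for Cost 2.

## 3 Generalization Bound

### 3.1 Hypothesis sets

A budget restricts the coefficients to
$$\Lambda_0=\{\lambda:\|\lambda\|\le B_b,\ \mathrm{OpCost}(\lambda)\le C_{\rm budget}\}.$$
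The proof of (1) relaxes this set to the intersection of the ball with a halfspace $\{a_{\rm budget}\cdot\lambda\le1\}$. We work directly with any compact $\Lambda\subset\mathbb R^d$ containing a nonzero vector. Only two features of $\Lambda$ will matter:
$$\rho=\max_{\lambda\in\Lambda}\|\lambda\|,\qquad
\chi=\begin{cases}2&\text{if }\lambda,-\lambda\in\Lambda\text{ for some }\lambda\text{ of norm }\rho,\\1&\text{otherwise.}\end{cases}$$
The quantity to be determined is
$$\Delta(\Lambda,m,\epsilon)=\sup_\mu\Pr\big(\exists\lambda\in\Lambda:\ |R^{\rm true}(f_\lambda)-R^{\rm emp}(f_\lambda)|>\epsilon\big).$$
We write $\Delta^+$ for the same quantity without the absolute value.

### 3.2 Main Generalization Result

Let $\mathrm{kl}(q\|p)$ be the relative entropy between Bernoulli distributions, and define
$$I(r)=\min_{0<p\le1-r}\mathrm{kl}(p+r\,\|\,p).$$
Pinsker's inequality and the choice $p=1/2$ give $2r^2\le I(r)\le2r^2+O(r^4)$.

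**Theorem 1 (Main Result).** *Let $r=\epsilon/(\rho X_b)>0$ and $u=r\sqrt m$. There are absolute constants $c,C>0$ such that the following hold for every $d$ and $\Lambda$.*

*(a) For all $m\ge1$ and $r\le1/2$,*
$$\frac{c}{1+u}\,e^{-mI(r)}\le\Delta(\Lambda,m,\epsilon)\le\frac{C}{1+u}\,e^{-mI(r)}.$$
*For every $r>0$ we also have $\Delta\le Ce^{-2u^2}/(1+u)$.*

*(b) For all $m\ge1$ and $r\le1/10$,*
$$\Delta(\Lambda,m,\epsilon)\le32\exp\big(5e^{12r}-2u^2\big).$$

*(c) If $\Lambda$ and $X_b$ are fixed, $u\to\infty$ and $mr^4\to0$, then*
$$\Delta^+(\Lambda,m,\epsilon)=(\chi+o(1))\,\frac{e^{-2u^2}}{2u\sqrt{2\pi}}.$$

Compared with (1), the covering number disappears and the exponent is more than 256 times larger. Compared with (3), the gain is exponential in $u$ for the probability and of second order for the sample size. The value of $2mr^2$ sufficient for confidence $1-\delta$ falls from $\ln\frac1\delta+\Theta\big(\sqrt{\ln\frac1\delta}\big)$ to $\ln\frac1\delta-\frac12\ln\ln\frac1\delta+O(1)$.

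The constants in (a) are not optimized, and (b) is the form intended for numerical use. The power grid data of Tulabandhula and Rudin have $m=23{,}217$ and $d=4$. At 95% confidence, (1) requires $\epsilon/(B_bX_b)>0.34$, (3) gives $0.022$, and (b) gives $0.0165$.

**Corollary 1 (Bound for General MLOC Losses).** *Put $b=\rho X_b$. Suppose the loss is $\Psi(-yf_\lambda(x))$, where $\Psi$ is convex and nondecreasing on $[-b,b]$. Let $J=\Psi(b)-\Psi(-b)>0$, and suppose $\Psi$ is $(\mathcal LJ/b)$-Lipschitz there. Then (a) holds with $r=\epsilon/J$ and with $C$ depending only on $\mathcal L$. If $\mathcal L\le1$, as for hinge loss, then (b) holds too.*

**Remark 1 (Effect of the budget).**

- Suppose some $v\ne0$ has $v\cdot\tilde x_i\le0$ for all $i$, as happens with nonnegative features or when $M\le d$. Moving along $v$ never increases either cost, so every nonempty $\Lambda_0$ has $\rho=B_b$. In the range of (a), the budget then improves $\Delta$ by at most an absolute constant factor.
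- For Cost 1, $\mathrm{OpCost}(\lambda)+\mathrm{OpCost}(-\lambda)\ge\sum_id_i$. A budget below $\frac12\sum_id_i$ therefore gives $\chi=1$, which halves the constant in (c). For $d\ge2$ the halfspace relaxation loses this gain, since it retains both $\pm\lambda$ whenever $\lambda\perp a_{\rm budget}$ and $\|\lambda\|=B_b$.
- For Cost 2, $\mathrm{OpCost}(\lambda)\ge\omega\|\lambda\|$, where $\omega=\min_{\|v\|=1}\sum_id_i(v\cdot\tilde x_i)_+$. A budget below $\omega B_b$ reduces $\rho$, and so improves the exponent itself.

### 3.3 Proof

We first show that a maximum and an expectation can be exchanged at the price of a quadratic penalty around any chosen center (Lemmas 1 and 2). Next we show that a model whose exponential moment is nearly maximal must lie close to a constant fraction of the data (Lemma 3). With a random data point as the center, the shortfall in the moment then pays for the penalty. Lemma 4 recovers the factor $1/(1+u)$. Theorem 2 combines these steps, and Theorem 1 follows.

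Let $\mathbb B$ be the closed unit ball. Put $z=-yx/X_b\in\mathbb B$, $w=\lambda/\rho\in\mathbb B$, and
$$\phi(t)=\frac{\Psi(bt)-\Psi(-b)}{J}.$$
Then $\phi$ is convex, nondecreasing and $\mathcal L$-Lipschitz on $[-1,1]$, with $\phi(-1)=0$ and $\phi(1)=1$. For logistic loss $J=\ln(1+e^b)-\ln(1+e^{-b})=b$, so we can take $\mathcal L=1$.

Let $P$ be the law of $z$, and write $Ph=\int h\,dP$. To treat both signs of the deviation, let $\psi$ be either $\phi$ or $1-\phi$. For $\theta>0$ define
$$\psi_w(z)=\psi(w\cdot z),\qquad S_w=\sum_{i=1}^m\big(\psi_w(z_i)-P\psi_w\big),\qquad K_w=\ln Pe^{\theta(\psi_w-P\psi_w)}.$$
Let $Q_w$ be the probability measure with density $q_w=e^{\theta\psi_w}/Pe^{\theta\psi_w}$ relative to $P$. We must bound $\Pr(\sup_wS_w>mr)$. By continuity in $w$, an upper bound that holds for all finite subsets of an index set holds for the whole set.

**Lemma 1 (Comparing Bernoulli families).** *Let $W$ be finite, $A_w\ge0$, and $0<a_w\le a'_w<1$. Assume $a_w/a_v\le a'_w/a'_v$ whenever $a_w>a_v$. Then*
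$$\max_wA_wa_w+\max_wA_w(1-a_w)\le\max_wA_wa'_w+\max_wA_w(1-a'_w).$$

*Proof.* Call the maxima on the right $U_1$ and $U_0$, and let $w$ and $v$ attain those on the left. If $a_w\le a_v$, the left side is at most $\max A\le U_1+U_0$. Otherwise set
$$s=\frac{a_w-a_v}{a'_w-a'_v},\qquad t=\frac{a_va'_w-a_wa'_v}{a'_w-a'_v}\ge0,$$
so that $a_j=sa'_j+t$ for $j\in\{w,v\}$. Since $a_w(1-a_v/a_w)\le a'_w(1-a'_v/a'_w)$, we have $0<s\le1$. Hence $s+t=a_w+s(1-a'_w)\le1$. Expanding in $a'_j$ and $1-a'_j$ gives
$$A_wa_w\le(s+t)U_1+tU_0,\qquad A_v(1-a_v)\le(1-s-t)U_1+(1-t)U_0.$$
Adding these proves the claim. ∎

**Lemma 2 (Exchanging maximum and expectation).** *Let $W\subset\mathbb B$ be finite and let $g>0$ be bounded and measurable. For $w\in W$, let $Y_w$ be a positive constant, which may depend on $w$, times $\prod_{i=1}^mg(z_i)e^{\theta\psi_w(z_i)}$. For all $\bar w\in\mathbb B$ and $\gamma>0$,*
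$$E\max_wY_w\le2\exp\left(\frac{m\mathcal L^2\theta^2e^{2\mathcal L\theta}}{4\gamma}\right)\max_w\left(e^{\gamma\|w-\bar w\|^2}EY_w\right).$$

*Proof.* Replacing $P$ by $gP/Pg$ reduces to $g=1$. Replacing $z$ by $-z$ and $\psi(t)$ by $\psi(-t)$ if necessary, we may assume that $\psi$ is nondecreasing with $\psi(-1)=0$. Convexity is not used in this lemma. Put $A_w=e^{-\gamma\|w-\bar w\|^2}$. Since $Y_w=(EY_w)\prod_iq_w(z_i)$, it suffices to bound
$$\Sigma:=E\max_wA_w\prod_iq_w(z_i)=\sum_wA_w\,Q_w^m(\hat w=w),$$
where $\hat w(z_1,\dots,z_m)$ is the maximizer, with ties broken in a fixed order.

*Step 1: thinning.* Take $n$ so large that $\bar a=(m/n)e^{2\mathcal L\theta}<1$. Draw $z_1,\dots,z_n$ independently from $P$, and set
$$a_{wj}=\frac mn e^{\theta\psi_w(z_j)},\qquad a'_{wj}=\frac mn e^{\theta\mathcal L(1+w\cdot z_j)}.$$
Then $a_{wj}\le a'_{wj}\le\bar a$. Define the weighted Shtarkov sum
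$$\mathrm{Sh}(a)=\sum_{\xi\in\{0,1\}^n}\max_wA_w\prod_ja_{wj}^{\xi_j}(1-a_{wj})^{1-\xi_j}.$$

Under hypothesis $w$, keep each point $j$ independently with probability $a_{wj}$, and let $\xi$ record which points are kept. Given $\xi$, the kept points are independent with law $Q_w$. Their number stochastically dominates $\mathrm{Bin}(n,m/n)$. It is therefore at least $m$ with probability at least $1/2$, because an integer binomial mean is also a median (Kaas and Buhrman, 1980).

When at least $m$ points are kept, guess $w$ by applying $\hat w$ to the first $m$ of them. The success probabilities of this rule, summed with weights $A_w$, total at least $\Sigma/2$. For any rule based on $(z_1,\dots,z_n,\xi)$, this total is at most $E\,\mathrm{Sh}(a)$. Thus $\Sigma\le2E\,\mathrm{Sh}(a)$.

*Step 2: comparison.* Fix $z_1,\dots,z_n$. If $a_{wj}>a_{vj}$, then $w\cdot z_j>v\cdot z_j$, and the Lipschitz property gives $a_{wj}/a_{vj}\le a'_{wj}/a'_{vj}$. Apply Lemma 1 to one coordinate at a time, absorbing the other factors into the weights. This gives $\mathrm{Sh}(a)\le\mathrm{Sh}(a')$.

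*Step 3: gradient descent.* For fixed $\xi$, the function
$$\ell_j(w)=-\xi_j\ln a'_{wj}-(1-\xi_j)\ln(1-a'_{wj})$$
is convex on $\mathbb B$. Its gradient has norm at most $\mathcal L\theta$ if $\xi_j=1$, and at most $\mathcal L\theta\bar a/(1-\bar a)$ otherwise. Following Zinkevich (2003), let $w_1=\bar w$, and let $w_{j+1}$ be the projection onto $\mathbb B$ of $w_j-\nabla\ell_j(w_j)/(2\gamma)$. For $w\in\mathbb B$,
$$\ell_j(w_j)-\ell_j(w)\le\gamma\|w_j-w\|^2-\gamma\|w_{j+1}-w\|^2+\frac{\|\nabla\ell_j(w_j)\|^2}{4\gamma}.$$
Summing over $j$ gives
$$\max_wA_we^{-\sum_j\ell_j(w)}\le\nu(\xi)e^{G(\xi)},\tag{4}$$
where $\nu(\xi)=e^{-\sum_j\ell_j(w_j)}$ and $G(\xi)=\sum_j\|\nabla\ell_j(w_j)\|^2/(4\gamma)$. Since $w_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, the function $\nu$ is a probability mass function.

Write the left side of (4) as $\mathrm{Sh}(a')\nu^*(\xi)$, so that $\nu^*$ is also a probability mass function. Take logarithms and average under $\nu^*$. Relative entropy is nonnegative, so $\ln\mathrm{Sh}(a')\le E_{\nu^*}G$.

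Changing $\xi_j$ from 0 to 1 multiplies $\nu^*$ by at most $\bar a/(1-\bar a)$. Hence $\nu^*(\xi_j=1)\le\bar a$, and
$$\ln\mathrm{Sh}(a')\le\frac{n\mathcal L^2\theta^2}{4\gamma}\left(\bar a+\frac{\bar a^2}{(1-\bar a)^2}\right).$$
Letting $n\to\infty$ completes the proof. ∎

We now compare $K_w$ with its largest possible value. Put
$$k(\theta,p)=\ln(1-p+pe^\theta)-\theta p,\qquad\kappa(\theta)=\max_{0\le p\le1}k(\theta,p).$$
Hoeffding's lemma gives $\kappa(\theta)\le\theta^2/8$. Differentiation shows that the maximizer $p_\theta$ satisfies $1-p_\theta+p_\theta e^\theta=(e^\theta-1)/\theta$. Thus
$$p_\theta=\frac1\theta-\frac1{e^\theta-1},\qquad\frac12-\frac\theta{12}\le p_\theta\le\frac12,\tag{5}$$
where the inequalities are $0\le\coth t-1/t\le t/3$ at $t=\theta/2$.

Write $\phi_w(z)=\phi(w\cdot z)$, and define
$$\tau_w=P\phi_w,\qquad V_w=P[\psi_w(1-\psi_w)],\qquad D_w=V_w+(P\psi_w-p_\theta)^2.$$
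For either choice of $\psi$ we have $V_w=P[\phi_w(1-\phi_w)]$ and $D_w=V_w+(\tau_w-\tau_*)^2$, where $\tau_*$ is $p_\theta$ or $1-p_\theta$. In particular $\tau_*\ge p_\theta$.

**Lemma 3 (Nearly extremal models lie near the data).** *For every $w\in\mathbb B$,*
$$K_w\le\kappa(\theta)-\tfrac12\theta^2e^{-\theta}D_w,\tag{6}$$
$$\int\phi_w(z)\|w-z\|^2\,dP(z)\le4V_w.\tag{7}$$

*Proof.* For $t\in[0,1]$, the exponential series gives
$$e^{\theta t}\le1+\theta t+(e^\theta-1-\theta)t^2\le1+(e^\theta-1)t-\tfrac12\theta^2t(1-t).$$
Put $t=\psi_w(z)$ and $p=P\psi_w$, integrate, and take logarithms. Since $1-p+pe^\theta\le e^\theta$, we get $K_w\le k(\theta,p)-\frac12\theta^2e^{-\theta}V_w$. Also
$$\partial_p^2k\le-(1-e^{-\theta})^2\le-\theta^2e^{-\theta}.$$
Taylor expansion around $p_\theta$ proves (6).

Convexity gives $\phi(t)\le(1+t)/2$. Therefore $\|w-z\|^2\le2(1-w\cdot z)\le4(1-\phi_w(z))$, which proves (7). ∎

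The next lemma takes the place of Markov's inequality.

**Lemma 4 (Recovering the missing factor).** *Let $(z_i,\beta_i)$, $i\le m$, be i.i.d., with $\beta_i$ Bernoulli of mean $p\in(0,1)$. Put $N=\sum_i\beta_i$ and $q=pe^\theta/(1-p+pe^\theta)$. Let $F(z_1,\dots,z_m)$ be symmetric and change by at most 1 when one argument changes. For every real $t$,*
$$\Pr(F>t)\le\frac{E\big[e^{\theta(F-t)}(mq-N)_+\big]}{(1-e^{-\theta})\,mq(1-q)}.$$

*Proof.* Let $\mathrm{bin}_q$ be the mass function of $\mathrm{Bin}(m,q)$. De Moivre's telescoping identities (see Diaconis and Zabell, 1991) are
$$\sum_{j\le n}(mq-j)\mathrm{bin}_q(j)=q(m-n)\mathrm{bin}_q(n),\qquad\sum_{j<n}(mq-j)\mathrm{bin}_q(j)=(1-q)n\,\mathrm{bin}_q(n).$$
Averaging them with weights $1-q$ and $q$ yields
$$\sum_{j\le n}(mq-j)_+\mathrm{bin}_q(j)\ge mq(1-q)\,\mathrm{bin}_q(n).\tag{8}$$

Given $N=n$, the sample consists, up to order, of $n$ independent draws conditioned on $\beta=1$ and $m-n$ conditioned on $\beta=0$. For $j\le n$, replacing $n-j$ draws of the first kind by draws of the second kind shows that
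$$\Pr(F>t\mid N=n)\le\Pr(F>t-(n-j)\mid N=j).$$
Also $\sum_{s=0}^\infty e^{-\theta s}\mathbf 1\{F>t-s\}\le e^{\theta(F-t)}/(1-e^{-\theta})$. Since $\mathrm{bin}_q(j)$ is proportional to $e^{\theta j}\mathrm{bin}_p(j)$,
$$\begin{aligned}
\frac{E[e^{\theta(F-t)}(mq-N)_+]}{1-e^{-\theta}}
&\ge\sum_{j\le n\le m}(mq-j)_+\mathrm{bin}_p(j)\,e^{-\theta(n-j)}\Pr(F>t\mid N=n)\\
&=\sum_n\Pr(F>t,N=n)\,\frac{\sum_{j\le n}(mq-j)_+\mathrm{bin}_q(j)}{\mathrm{bin}_q(n)}.
\end{aligned}$$
Now apply (8). ∎

**Theorem 2 (Bound on the tail).** *Let $c_0=e^{-4}/2$. There is a constant $C$, depending only on $\mathcal L$, such that for all nonempty $W\subset\mathbb B$, $\theta\in(0,4]$ and $t\in\mathbb R$,*
$$\Pr\Big(\sup_WS_w>t\Big)\le\frac C{1+\theta\sqrt m}\exp\Big(m\kappa(\theta)-\theta t-\frac{c_0}4m\theta^2\inf_WD_w\Big).$$

*Proof.* We may take $W$ finite. Constants denoted by $C$ depend only on $\mathcal L$. By (6), $K_w\le\kappa(\theta)-c_0\theta^2D_w$. If $\theta\sqrt m\le1$, apply Lemma 2 with $Y_w=e^{\theta S_w}$, $\bar w=0$ and $\gamma=1$, followed by Markov's inequality. Otherwise, split $W$ according to whether $D_w$ exceeds $\delta_0=(12+120\mathcal L)^{-2}$.

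*Models with $D_w>\delta_0$.* Use Lemma 2 with $\bar w=0$ and $\gamma=c_0\delta_0m\theta^2/2$. Over these models,
$$E\max_we^{\theta S_w}\le C\exp\Big(m\kappa(\theta)-\frac{c_0}4m\theta^2\big(\delta_0+\inf_WD_w\big)\Big).$$
Since $e^{-c_0\delta_0m\theta^2/4}\le C/(1+\theta\sqrt m)$, Markov's inequality suffices.

*Models with $D_w\le\delta_0$.* For $v\in\mathbb B$, let $W_v$ consist of those that satisfy $\|w-v\|\le10\sqrt{D_w}$. By (5), $p_\theta\ge1/6$, so $\tau_w\ge1/12$. By (7), the integral of $\phi_w$ over $\{z:\|w-z\|>10\sqrt{D_w}\}$ is at most $1/25$. Hence $P\{v:w\in W_v\}\ge1/24$, and Fubini's theorem gives
$$\Pr(\exists w\in W:\ D_w\le\delta_0,\ S_w>t)\le24\int\Pr(\exists w\in W_v:\ S_w>t)\,dP(v).\tag{9}$$

Fix $v$ with $W_v$ nonempty, and put $F=\max_{W_v}S_w$. Given $z_i$, draw $\beta_i$ as a Bernoulli variable of mean $\psi_v(z_i)$. For $w\in W_v$ we have $|\psi_v-\psi_w|\le10\mathcal L\sqrt{D_w}$. Thus $p=P\psi_v$ is within $1/12$ of $p_\theta$, and so lies in $[1/12,7/12]$. The number $q$ of Lemma 4 satisfies $q(1-q)\ge e^{-4}p(1-p)$. Using that lemma and $s_+\le\sqrt m\,e^{s/\sqrt m}$, we get
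$$\Pr(F>t)\le\frac{Ce^{-\theta t}}{\theta\sqrt m}\,E\max_{W_v}Y_w,\tag{10}$$
where $Y_w=e^{\theta S_w}\prod_ig(z_i)$ and $g(z)=E[e^{(q-\beta)/\sqrt m}\mid z]$.

To bound $EY_w$, compare
$$q=\frac{E[\beta e^{\theta\beta}]}{Ee^{\theta\beta}}\qquad\text{with}\qquad q'=\frac{E[\beta e^{\theta\psi_w(z)}]}{Ee^{\theta\psi_w(z)}}.$$
Their numerators differ by at most $\theta e^\theta E|\beta-\psi_w(z)|$, and so do their denominators. Both denominators are at least 1, and both ratios are at most 1. Moreover,
$$E|\beta-\psi_w(z)|=2V_w+P[(\psi_v-\psi_w)(1-2\psi_w)]\le(2+10\mathcal L)\sqrt{D_w}.$$
Hence $|q-q'|\le C\theta\sqrt{D_w}$. After tilting by $e^{\theta\psi_w}$, the variable $\beta$ is Bernoulli of mean $q'$. Hoeffding's lemma therefore gives
$$\ln EY_w\le mK_w+\sqrt m\,(q-q')+\tfrac18.$$
Take $\gamma=c_0m\theta^2/200$. For $w\in W_v$,
$$\begin{aligned}
\gamma\|w-v\|^2+\ln EY_w&\le m\kappa(\theta)-\tfrac{c_0}2m\theta^2D_w+C\theta\sqrt{mD_w}+\tfrac18\\
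&\le m\kappa(\theta)-\tfrac{c_0}4m\theta^2D_w+C.
\end{aligned}$$
Apply Lemma 2 with $\bar w=v$, and substitute into (10) and (9). ∎

We can now prove the main result. The arguments for (a) and (b) use only the stated properties of $\phi$, so they also prove Corollary 1.

*Proof (of Theorem 1(a)).* For $r<1$, apply Theorem 2 to both choices of $\psi$, with $t=mr$ and $\theta=4r$. This gives $\Delta\le Ce^{-2u^2}/(1+u)$. For $r\ge1$ we have $\Delta=0$.

Now let $r\le1/2$. By (5), $p_\theta(1-p_\theta)\in[5/36,1/4]$ for $\theta\in(0,4]$. By continuity some such $\theta$ satisfies $r=\theta p_\theta(1-p_\theta)$, and then $4r\le\theta\le8r$. Put $p=p_\theta$ and $q=pe^\theta/(1-p+pe^\theta)$. The equation defining $p_\theta$ gives $q-p=\theta p(1-p)=r$, so $\mathrm{kl}(q\|p)=\theta r-\kappa(\theta)$. For any other $p'$, the variational formula for relative entropy gives
$$\mathrm{kl}(p'+r\|p')\ge\theta r-k(\theta,p')\ge\theta r-\kappa(\theta).$$
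Thus $I(r)=\theta r-\kappa(\theta)$, and Theorem 2 yields the upper bound.

For the lower bound, choose $\lambda^*\in\Lambda$ of norm $\rho$. Let $x=X_b\lambda^*/\rho$ always, and let $y=-1$ with probability $p$. If $N$ counts the negative labels, then $R^{\rm emp}(f_{\lambda^*})-R^{\rm true}(f_{\lambda^*})=J(N/m-p)$. Therefore
$$\Delta\ge\Pr(N>mq)=e^{-mI(r)}\sum_{j>mq}e^{-\theta(j-mq)}\mathrm{bin}_q(j).$$
Here $q\ge1/6$ and $1-q\ge e^{-4}/2$. The standard Stirling bound and $\mathrm{kl}(a\|q)\le(a-q)^2/(q(1-q))$ give
$$\mathrm{bin}_q(j)\ge\frac{e^{-m\,\mathrm{kl}(j/m\|q)}}{\sqrt{2m}}\ge\frac c{\sqrt m}\qquad\text{when }0\le j\le m,\ |j-mq|\le\sqrt m.$$
Let $s=\min(\sqrt m,4/\theta)\ge1$. The interval $(mq,mq+s]$ contains at least $\min(\lfloor s\rfloor,m(1-q))\ge cs$ integers $j\le m$, and each has $e^{-\theta(j-mq)}\ge e^{-4}$. The sum is therefore at least a constant times $s/\sqrt m\ge\min(1,1/(2u))$. ∎

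*Proof (of Theorem 1(b)).* Take $W$ finite, $\mathcal L=1$, $\theta=4r\le2/5$ and $\gamma=m\theta^2e^{-\theta}/20$. By (5) and (6), $\tau_*\ge7/15$ and $mK_w\le m\theta^2/8-10\gamma D_w$. We claim that
$$e^{-10\gamma D_w}\le e^{-\gamma\|w\|^2}+7\int e^{-\gamma\|w-v\|^2}dP(v).\tag{11}$$

If $D_w\ge1/10$, the first term suffices. Otherwise put $\eta=\tau_*-\tau_w$. Then $\eta^2<1/10$, so $\tau_w>1/7$. Also $V_w=D_w-\eta^2\le D_w(1-10\eta^2)$, while
$$10\tau_w-4(1-10\eta^2)\ge\tfrac23-10\eta+40\eta^2\ge\tfrac23-\tfrac58>0.$$
Hence $4V_w/\tau_w\le10D_w$. Jensen's inequality for the probability measure $\phi_wP/\tau_w$, together with (7), shows that the integral in (11) is at least $\tau_we^{-4\gamma V_w/\tau_w}$. This proves (11).

For each fixed $v\in\mathbb B$, Lemma 2 gives
$$E\max_w\exp\big(\theta S_w-mK_w-\gamma\|w-v\|^2\big)\le2\exp(5e^{3\theta}).$$
The mixture of centers in (11) has total mass 8. Consequently
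$$E\max_we^{\theta S_w}\le16\exp\big(5e^{3\theta}+m\theta^2/8\big).$$
Markov's inequality for both choices of $\psi$ proves (b). ∎

For (c) we use the following form of Talagrand's inequality (Bousquet, 2002). Let the $z_i$ be i.i.d. with law $Q$, and let $T=\sup_h\sum_i(h(z_i)-Qh)$ over a countable, uniformly bounded class. For each $s>0$, with probability at least $1-e^{-s}$,
$$T\le C\Big(ET+\sqrt{sm\sup_hQh^2}+s\sup_h\|h\|_\infty\Big),\tag{12}$$
where $C$ is absolute. By continuity, this applies to the classes below.

*Proof (of Theorem 1(c)).* Write $\mathcal T(u)=e^{-2u^2}/(2u\sqrt{2\pi})$.

*Lower bound.* Use the distribution from (a) with $p=1/2$. The third cumulant of a fair coin vanishes, so Cramér's theorem gives $\Pr(N/m<1/2-r)\sim\mathcal T(u)$ when $u\to\infty$ and $u=o(m^{1/4})$ (Feller, 1971, Chapter XVI). If $\chi=2$, choose $\lambda^*$ with $-\lambda^*\in\Lambda$. The model $-\lambda^*$ then contributes the opposite tail, which is disjoint and equally likely.

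*Upper bound.* Take $W=\Lambda/\rho$, $\psi=1-\phi$, $\theta=4r\to0$, and any sequence of distributions $P$. Fix $H>0$ and let $W_H=\{w\in W:D_w\le H/u^2\}$. By Theorem 2, the models outside $W_H$ contribute at most $Ce^{-4c_0H}\mathcal T(u)$. Since $H$ is arbitrary, it suffices to show that $W_H$ contributes at most $(\chi+o(1))\mathcal T(u)$. Constants in $O(\cdot)$ below may depend on $H$ and $b$.

*Step 1: there are at most $\chi$ clusters.* For logistic loss $\phi'\ge1/(1+e^b)$ on $[-1,1]$, so
$$1-|t|\le1-t^2\le2(1+e^b)\,\phi(t)(1-\phi(t)).$$
Every $w\in W_H$ therefore has $E(1-|w\cdot z|)=O(u^{-2})$. It follows that
$$1-\|w\|=O(u^{-2}),\qquad E\min_\pm\|z\pm w\|^2=O(u^{-2}).\tag{13}$$
By the triangle inequality, $\min_\pm\|w\pm w'\|=O(1/u)$ for $w,w'\in W_H$. So $W_H$ is a union of at most two compact clusters of diameter $O(1/u)$, located around opposite points. If both are nonempty infinitely often, compactness gives two opposite unit vectors in $W$. Thus there are eventually at most $\chi$ clusters.

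*Step 2: a cluster behaves like one model.* In a cluster $U$, choose $v$ to maximize $K_v$. Put $Q=Q_v$ and $h_w=\psi_w-\psi_v$. For $w\in U$, Jensen's inequality gives
$$0\ge K_w-K_v=\ln Qe^{\theta h_w}-\theta Ph_w\ge\theta(Qh_w-Ph_w).$$
Therefore $\sup_US_w\le S_v+T$, where $T=\sup_U\sum_i(h_w(z_i)-Qh_w)\ge0$.

Write $z=\pm v+\zeta$, with the sign that minimizes $\|\zeta\|$. By (13) and $dQ/dP\le e^\theta$, we have $E_Q\|\zeta\|^2=O(u^{-2})$. Also $\|w-v\|=O(1/u)$ and
$$2(w-v)\cdot v=\|w\|^2-\|v\|^2-\|w-v\|^2=O(u^{-2}).$$
Since $|h_w(z)|\le|(w-v)\cdot z|$, we get $\|h_w\|_\infty=O(1/u)$ and $Qh_w^2=O(u^{-4})$. With independent uniform signs $\sigma_i$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$E_QT\le2E_Q\sup_U\,(w-v)\cdot\sum_i\sigma_iz_i=O(\sqrt m/u^2).$$
As $\theta\sqrt m=4u$, inequality (12) shows that $Q^m(\theta T>s)\le e^{1-c'us}$ for all $s>0$. Here $c'>0$ depends only on $H$ and $b$.

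*Step 3: change of measure.* Put $Z=\theta(S_v-mr)$ and $\eta=u^{-1/2}$. Since $mK_v-\theta mr\le-2u^2$,
$$\begin{aligned}
\Pr\Big(\sup_US_w>mr\Big)&\le e^{-2u^2}E_Q[e^{-Z};\,Z>-\theta T]\\
&\le e^{-2u^2}\Big(E_Q[e^{-Z};\,Z>-\eta]+E_Q[e^{\theta T};\,\theta T>\eta]\Big).
\end{aligned}$$
The last expectation is $o(1/u)$ by Step 2.

Because $D_v\to0$, $p_\theta\to1/2$ and $dQ/dP\to1$ uniformly, the variance of $\psi_v$ under $Q$ tends to $1/4$. So $Z$ has standard deviation $(2+o(1))u$. By the Berry–Esseen theorem, its distribution function is within $O(m^{-1/2})=o(1/u)$ of a normal one with the same mean and variance. The function $e^{-s}\mathbf 1\{s>-\eta\}$ has integral $e^\eta$ and total variation $2e^\eta$. Bounding the normal density by its maximum gives
$$E_Q[e^{-Z};\,Z>-\eta]\le\frac{1+o(1)}{2u\sqrt{2\pi}}.$$
Each cluster thus contributes at most $(1+o(1))\mathcal T(u)$, as required. ∎

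**Remark 2 (Convexity cannot be dropped).** Take the ramp $\psi(t)=\min(1,(t+\frac12)_+)$, which is monotone and 1-Lipschitz. Let $z=(\pm e_0+e_j)/\sqrt2$, with a fair sign and $j$ uniform on $\{1,\dots,m^2\}$. Let $N$ count the positive signs, and let $v$ be the normalized sum of the $e_j$ over the remaining examples. The model $w=(e_0+v)/\sqrt2$ has
$$S_w\ge N-\tfrac m2+\tfrac12\sqrt{m-N}-m^{-1/2}.$$
As $m\to\infty$, $\Pr(\sup_{\mathbb B}S_w>u\sqrt m)$ is asymptotically at least the standard normal tail at $2u-1/\sqrt2$. This is not $O(e^{-2u^2})$, so Corollary 1 fails for this loss.

## 4 Future work

- *The best constants.* We have not determined the best $C$ in (a), or the two-sided analogue of (c) when $\chi=2$.
- *Restricted distributions.* The lower bounds align the features with a longest affordable model. A budget may help more when the training features are known to resemble the node features.

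## 5 Conclusion

We determined the worst-case probability of a uniform deviation for the ML&TRP, and for other MLOC problems with convex monotone Lipschitz losses, up to a constant factor. The dimension plays no role in its order. A budget changes that order only through the largest affordable norm. For logistic loss, its remaining effect on moderate one-sided deviations is an asymptotic factor of exactly $1$ or $1/2$.
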